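\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Pigeonhole Proof that Batching\\ Does Not Degrade Sequential Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit pure exploration in multi-armed bandits when pulls must be made in batches of a fixed size.
\citet{Koyamada2024} proved that a batched form of Sequential Halving (SH) on $n$ arms returns the same arm as SH, provided that SH can be run on the total budget and there are at least $4\lceil\log_2 n\rceil$ batches.
We give a simpler proof of this theorem under the same hypothesis.
It consists of a one-line estimate and one use of the pigeonhole principle, and it has no case distinctions.
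\end{abstract}

\section{Introduction}

In pure exploration, a learner spends a budget of pulls on $n$ arms and then recommends one of them.
Sequential Halving (SH; \citealp{Karnin2013}) does this by repeatedly discarding the worse half of the arms.
With \emph{fixed-size batch pulls} \citep{Jun2016}, the learner must commit to $b$ pulls before seeing any of their rewards.
A batched form of SH may therefore have to promote an arm before it has the data on which SH would decide.

\citet{Koyamada2024} introduced \emph{Advance-first Sequential Halving} (ASH) and showed that, under a mild budget condition, these early promotions are always correct.
Their proof, the only earlier one we know of, examines the ways in which a batch can be divided between two rounds.
It reduces to a worst division, separates $n\le 4b$ from $n>4b$, and ends with a lemma on nested floors and ceilings that is proved in four cases.

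Our contribution is a proof that needs none of these steps (Section~\ref{sec:proof}).
We examine a single promotion instead of a batch.
ASH pulls arms in blocks, one arm per block.
If SH keeps $m$ arms, then \emph{one of them is absent from the last $m-1$ blocks}.
That arm is fully observed and still available, so ASH cannot promote a worse one.
Sections~\ref{sec:prelim} and~\ref{sec:ash} recall the algorithms, and no outside result is used.

\section{Preliminary}
\label{sec:prelim}

\paragraph{Pure Exploration Problem.}
We use the model of \citet{Koyamada2024}.
There are $n\ge2$ arms and a budget $T$.
The $j$-th pull of arm $a\in[n]$ yields the entry $\mathcal R_{a,j}$ of a reward matrix $\mathcal R\in[0,1]^{n\times T}$.
A deterministic algorithm induces a mapping $\pi$ from reward matrices to recommended arms.
We fix an arbitrary $\mathcal R$, so its distribution plays no role.
All algorithms break ties by the same fixed order of the arms.

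\paragraph{Sequential Halving.}
Let $\rho=\lceil\log_2 n\rceil$ and $n_r=\lceil n/2^r\rceil$, and assume $T\ge n\rho$.
SH starts from $\mathcal S_0=[n]$.
In round $r=0,\dots,\rho-1$, it pulls each of the $n_r$ arms of $\mathcal S_r$ a further
\[
J_r=\left\lfloor \frac{T}{n_r\rho}\right\rfloor
\]
times.
As in \citet{Koyamada2024}, the last value $J_{\rho-1}$ is increased so that the two finalists share the unused budget equally.
If a single pull is then left over, it is a dummy pull that updates no statistics.
Since the $n_r$ decrease,
\[
1\le J_0\le J_1\le\dots\le J_{\rho-1}.
\]
Put $C_0=0$ and $C_{r+1}=C_r+J_r$.
The \emph{round-$r$ ranking} orders the arms of $\mathcal S_r$ by the mean of their first $C_{r+1}$ rewards, and $\mathcal S_{r+1}$ consists of its top $n_{r+1}$ arms.
The single arm of $\mathcal S_\rho$ is $\pi_{\mathrm{SH}}(\mathcal R)$.

\section{Batch Sequential Halving}
\label{sec:ash}

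\subsection{ASH: Advance-first Sequential Halving}

Let $T=bB$, where $b$ is the batch size and $B$ is the batch budget.
ASH follows a fixed list of \emph{target pulls} $L_0,L_1,\dots$.
For $r=0,\dots,\rho-1$ in turn, the list contains $n_r$ copies of the \emph{block}
\[
(C_r,\ C_r+1,\ \dots,\ C_{r+1}-1),
\]
and these copies form round $r$.
For each arm $a$, ASH stores the number $N_a$ of observed rewards, their mean $\bar\mu_a$, and the number $M_a$ of pulls waiting in the current batch.
We call $N_a+M_a$ the \emph{count} of $a$.
The \emph{candidates} at step $t$ are the arms whose count is $L_t$.
Algorithm~\ref{algo:ash} chooses among them, comparing pairs lexicographically.

\begin{algorithm}[ht]
\caption{ASH \citep{Koyamada2024}}
\label{algo:ash}
\begin{algorithmic}[1]
\State set $t\gets0$, and $N_a,M_a,\bar\mu_a\gets0$ for every arm $a$
\For{each of the $B$ batches}
  \For{each of its $b$ slots, except a final dummy}
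    \State select $a_t\gets\argmax_{a:\,N_a+M_a=L_t}\,(N_a,\bar\mu_a)$
    \State $M_{a_t}\gets M_{a_t}+1$ and $t\gets t+1$
  \EndFor
  \State for every $a$: observe $M_a$ new rewards, update $\bar\mu_a$, and set $N_a\gets N_a+M_a$, $M_a\gets0$
\EndFor
\State \textbf{return} $\pi_{\mathrm{ASH}}(\mathcal R)=\argmax_{a\in[n]}\,(N_a,\bar\mu_a)$
\end{algorithmic}
\end{algorithm}

\subsection{Blocks and their owners}
\label{sec:owners}

Each block is spent on one arm, which we call its \emph{owner}.
To see this, suppose that all counts lie in $\{C_0,\dots,C_\rho\}$ when a block of round $r$ begins, as they do initially.
No other arm has a count strictly between $C_r$ and $C_{r+1}$, so the arm selected first is the only candidate for the rest of the block.
Its count thus goes from $C_r$ to $C_{r+1}$, and the supposition holds again for the next block.

It follows that the blocks of a round have distinct owners.
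When a block of round $r+1$ begins, the candidates are exactly the owners from round $r$ that do not yet own a block of round $r+1$.
There is always such an arm, because $n_{r+1}\le n_r$.

\section{Algorithmic Equivalence of SH and ASH}
\label{sec:proof}

The following is Theorem~1 of \citet{Koyamada2024}, with $b=1$ also allowed.

\begin{theorem}
\label{thm}
Let $n\ge2$, $b\ge1$ and $B\ge\max\{4,n/b\}\lceil\log_2 n\rceil$.
Then ASH with $B$ batches of size $b$ and SH with budget $T=bB$ recommend the same arm on every reward matrix, that is, $\pi_{\mathrm{ASH}}=\pi_{\mathrm{SH}}$.
\end{theorem}

\paragraph{Proof sketch}
Suppose that SH keeps $m$ arms.
At each promotion, the last $m-1$ blocks cover both the unobserved pulls and the earlier promotions of the round.
They cannot cover all $m$ arms that SH keeps.

\medskip
\noindent\textit{Proof.}
The hypothesis says that $T\ge n\rho$, as assumed in Section~\ref{sec:prelim}, and that $T\ge4b\rho$.
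We show by induction that the owners in round $r$ are the arms of $\mathcal S_r$.
In round $0$ every arm is an owner.
Assume the claim for some $r\le\rho-2$, and write $m=n_{r+1}\ge2$ and $J=J_r\ge1$.
Then
\begin{equation}
\label{eq:window}
4b\;\le\;T/\rho\;<\;n_r(J+1)\;\le\;2m(J+1)\;\le\;4(m-1)J+4,
\end{equation}
where the last inequality is a rearrangement of $(m-2)(J-1)\ge0$.
Since $b$ is an integer, $b\le(m-1)J$.

Consider the moment when a block of round $r+1$ begins, and call the $m-1$ blocks just before it the \emph{window}.
Round $r+1$ has $m$ blocks and round $r$ has at least $m$, so the window contains every earlier block of round $r+1$, and the rest of it lies in round $r$.
Each of its blocks has length at least $J$, so it contains at least $(m-1)J\ge b$ pulls.
Hence every pull before the window belongs to an earlier batch and has been observed.

By the pigeonhole principle, one of the $m$ arms of $\mathcal S_{r+1}$, say $s$, owns no block of the window.
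So $s$ has no block in round $r+1$ yet, and its block in round $r$ precedes the window.
That is, $s$ is a candidate with $N_s=C_{r+1}$, the largest value a candidate can have.
The arm $a\in\mathcal S_r$ that ASH selects maximizes $(N_a,\bar\mu_a)$.
It therefore also has $N_a=C_{r+1}$, and it stands at least as high as $s$ in the round-$r$ ranking.
Thus $a\in\mathcal S_{r+1}$.
The $m$ distinct owners in round $r+1$ all lie in the $m$-element set $\mathcal S_{r+1}$, which completes the induction.

After the last batch all rewards have been observed.
The arms with the largest $N_a$ are then those of $\mathcal S_{\rho-1}$, with $N_a=C_\rho$.
ASH returns the top one in the round-$(\rho-1)$ ranking, which is $\pi_{\mathrm{SH}}(\mathcal R)$.
\hfill$\square$

\paragraph{Remark 1}
\citet{Koyamada2024} state the theorem for a sequential implementation of SH that pulls, at step $t$, the arm with the best mean among those with $N_a=L_t$.
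They allow two target lists, and both give $\pi_{\mathrm{SH}}$.
With the list above, the implementation is ASH with $T$ batches of size $1$, to which Theorem~\ref{thm} applies.
In their breadth-first list, the targets of each round are sorted in increasing order.
The first $n_r$ steps of round $r$ then select the best $n_r$ arms with $C_r$ pulls, which by induction form $\mathcal S_r$, and no other arm is a candidate later in that round.

\paragraph{Remark 2}
Batching enters the proof only through two facts: no pull older than the $b$ most recent ones is unobserved, and all rewards are in before the recommendation.
So, if $T\ge\max\{4b,n\}\rho$, the same proof covers batches of varying sizes up to $b$.
It also covers rewards that arrive in any order, each after at most $b$ further pulls, when $M_a$ counts the outstanding pulls of arm $a$.

\subsection{Discussion on the two proofs}

The underlying idea is due to \citet{Koyamada2024}: early promotions are safe as long as enough places remain for the unfinished arms.
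For a batch with $z$ pulls in round $r$ and $b-z$ pulls in round $r+1$, they express it as
\[
n_{r+1}-\left\lceil\frac{b-z}{J_{r+1}}\right\rceil\ \ge\ \left\lceil\frac{z}{J_r}\right\rceil .
\]
Our proof simplifies theirs in two places.

First, the window counts the promoted arms and the unfinished arms together.
This removes the parameter $z$, the two ceilings and the reduction to $z=b-1$.
It also makes it irrelevant whether a batch meets one round or several.
The passage from the count to the correctness of a promotion, which the original proof describes informally, becomes the comparison with the single arm $s$.

Second, \eqref{eq:window} keeps $J$ as an integer variable and rounds only once, at the end.
The original proof replaces $J_r$ by $\lfloor4b/n_r\rfloor$ or $\lfloor n/n_r\rfloor$, according to whether $n\le4b$.
It then proves its Lemma~1,
\[
\lceil x/2\rceil-1\ \ge\ \left\lceil\frac{b-1}{\lfloor4b/x\rfloor}\right\rceil
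\qquad\text{for integers }3\le x\le4b,
\]
by splitting on the parity and the size of $x$ and checking the signs of two quadratics.
We do not use this lemma.
In fact, the computation in \eqref{eq:window} with $m=\lceil x/2\rceil$ and $J=\lfloor4b/x\rfloor$ proves it, even with $b$ in place of $b-1$.

The window also shows where the constant $4$ comes from.
When four arms are cut to two, the window is one block, a quarter of a round, and it has to hold a batch.
For example, with $n=32$, $b=5000$ and $B=20$, the successive values of $(m-1)J$ are $9375$, $8750$, $7500$ and $5000$.

\section{Related Work}

\paragraph{Sequential Halving.}
SH is due to \citet{Karnin2013}, and \citet{Zhao2023} analyzed its simple regret.
Its applications include hyperparameter optimization \citep{Jamieson2016} and tree search \citep{Danihelka2022}.
The asynchronous variant of \citet{Li2020} also promotes arms before a round is complete, but it accepts some incorrect promotions.

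\paragraph{Batched bandit algorithms.}
\citet{Jun2016} studied top-arm identification with fixed-size batches and used a batched SH as a baseline.
\citet{Grover2018} studied best-arm identification with delayed feedback.
The closest work is \citet{Koyamada2024}, to which the algorithm and the theorem belong.
What we add is the window argument, the estimate \eqref{eq:window}, and the extension in Remark~2.

\section{Limitation and Future Work}

Our argument proves that the budget condition is sufficient and says nothing about smaller budgets.
Because it ignores where the batch boundaries fall, it cannot detect parameters for which they fall favorably, for instance at the end of every round.
We leave open an exact description of the triples $(n,b,B)$ for which $\pi_{\mathrm{ASH}}=\pi_{\mathrm{SH}}$.

\section{Conclusion}

We proved the equivalence of ASH and SH under the original budget condition, without case analysis.
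Whenever ASH makes a promotion, some arm that SH keeps is fully observed and still available, and this one arm forces the promotion to be correct.

\end{document}
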